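\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\FW}{\mathsf{FPT}\neq\mathsf{W[1]}}

\title{Tight conditional bounds on the invertibility\\ of pure stabiliser states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of quantum states is efficiently invertible if one can efficiently find a member of the class that fits given measurement data. Yoganathan abstracted this condition from the learning algorithm for stabiliser states, and showed that together with classical simulability it implies efficient learnability. That algorithm, however, returns mixed hypotheses. We show that fitting a pure stabiliser state to $m$ noiseless Pauli expectation values takes worst-case time $m^{\Theta(\log m)}$, up to a polynomial in the number of qubits. The lower bound assumes the Exponential Time Hypothesis. We also determine how mixed an efficiently found hypothesis must be when the true state is a pure stabiliser state. Entropy $\frac12\log_2(m+1)$ is achievable in polynomial time. Assuming $\FW$, no polynomial-time learner that fits the data to inverse-polynomial accuracy can guarantee entropy $(\frac12-\delta)\log_2 m$ for any fixed $\delta>0$, even with hypotheses that are not stabiliser states.
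\end{abstract}

\section{Introduction}

To learn a quantum state in the PAC sense, it is enough to find any state that agrees with sufficiently many randomly drawn expectation values. Aaronson proved that the amount of data needed is only linear in the number of qubits~\cite{Aar07}. The difficulty lies in finding the state.

Rocchetto overcame this difficulty for stabiliser states under Pauli measurements~\cite{Roc18}. Yoganathan~\cite{Yog19} asked what his algorithm uses beyond classical simulability, and isolated a condition called \textit{efficient invertibility}. Its central requirement is that one can efficiently produce a state \textit{of the class being learned} that fits all the data. A simulable class with this property is efficiently learnable. Whether the condition is necessary was left open, and stabiliser states were offered as evidence that it is natural.

There are two conventions for the term `stabiliser state'. Rocchetto's class includes the maximally mixed state of every stabiliser code, and his algorithm does invert this class. The states that Clifford circuits prepare from $|0\cdots0\rangle$ form the smaller class of pure stabiliser states. His algorithm learns these too, but its hypothesis is usually mixed. It may seem that one could just add generators until the hypothesis becomes pure. The obstacle is that each Pauli operator reported to have expectation zero must be kept out of the whole stabiliser group.

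We determine the cost of this obstacle. Given $m$ data points on $n$ qubits, a consistent pure stabiliser state can be found in time $\poly(n,m)+m^{O(\log m)}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor. Under randomised ETH, it follows that proper PAC learning of pure stabiliser states with error $\epsilon$ takes time $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$, up to a polynomial in $n$. So, under ETH, pure stabiliser states are efficiently simulable and efficiently learnable without being efficiently invertible.

Our main result shows that the failure is as large as it could be. In polynomial time one can fit the data with a state of entropy at most $\frac12\log(m+1)$. Assuming $\FW$, which is implied by ETH, the constant $\frac12$ cannot be lowered. On our hard instances the maximally mixed state fits the data, and so does a pure stabiliser state, yet no efficient learner can guarantee entropy below $0.99n$. The learner may use any representation of its hypothesis from which Pauli expectations can be predicted efficiently. As in~\cite{Yog19}, it must handle every training set, and reach accuracy $\eta$ in time polynomial in $1/\eta$. The accuracy requirement matters: we show that at constant accuracy a pure, non-stabiliser hypothesis can be found efficiently.

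The closest earlier hardness results change either the class or the data. Liang proved that proper learning of Clifford \textit{circuits} is $\mathsf{NP}$-hard~\cite{Lia23}. Bittel, Mele, Eisert and Leone proved the same for free-fermionic states~\cite{BMEL24}. Gollakota and Liang gave hardness results for stabiliser states with noisy labels~\cite{GL22}. Our data are noiseless, and our inversion problem cannot be $\mathsf{NP}$-hard unless $\mathsf{NP}$ has quasi-polynomial algorithms. That a restriction on the hypotheses can make a learnable class hard goes back to Pitt and Valiant~\cite{PV88}.

\subsubsection*{Organisation}

Section~\ref{sec:prelims} gives the definitions and assumptions, and Section~\ref{sec:alg} gives the algorithms. The lower bound on time is in Section~\ref{sec:time} and the lower bound on entropy is in Section~\ref{sec:entropy}. The Appendix proves the soundness of the second reduction.

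\section{Efficient learnability and efficient invertibility}
\label{sec:prelims}

Logarithms are to base $2$. We write $H$ for Shannon entropy, $S$ for von Neumann entropy and $\|\cdot\|$ for the operator norm. Throughout, $\Cc$ is the class of pure stabiliser states. We use the standard polynomial-time algorithms for stabiliser groups and Clifford circuits~\cite{AG04}.

A Pauli operator $P$ defines the measurement $E_P=(I+P)/2$. A \textit{training set} for $\rho$ is a list $\{(E_{P_i},\Tr(E_{P_i}\rho))\}_{i\in[m]}$. For $\rho\in\Cc$ the label is $1$ if $P_i$ stabilises $\rho$, it is $0$ if $-P_i$ does, and otherwise it is $1/2$. A state is \textit{$\eta$-consistent} with a labelled list if it reproduces every label to within $\eta$, and \textit{consistent} if it reproduces them exactly.

\begin{definition}\label{def:learner}
\textit{(Learner)} A learner for $\Cc$ is a pair of classical algorithms.
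\begin{itemize}
\item Given $\eta>0$ and any training set for an $n$-qubit state in $\Cc$, the algorithm $L_1$ returns a description of an $\eta$-consistent quantum state $\sigma$, called the hypothesis.
\item Given this description, $\eta$ and a Pauli operator $P$, the algorithm $L_2$ returns $\Tr(E_P\sigma)$ to within $\eta$.
\end{itemize}
The runtime of the learner is the larger of the two runtimes. The learner is efficient if this is $\poly(n,m,1/\eta)$.
\end{definition}

The definition in~\cite{Yog19} also requires a description of length $\poly(n)$ and predictions in time $\poly(n)$. Our algorithms meet these extra requirements. Our lower bounds do not use them.

\begin{definition}
\textit{(Efficient invertibility~\cite{Yog19})} A class of states is efficiently invertible under Pauli measurements if, from any training set for a member of the class, one can find a description of an $\eta$-consistent member of the class in time $\poly(n,m,1/\eta)$.
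\end{definition}

In~\cite{Yog19} one must also characterise the states that fit each single data point. For $\Cc$ this is done by the description of the labels above. When $\eta<1/2$, an $\eta$-consistent member of $\Cc$ is consistent.

We use ETH through the following consequence~\cite{IPZ01}: for some $\gamma>0$, no algorithm decides $3$-colourability of $N$-vertex graphs in time $O(2^{\gamma N})$. We use $\FW$ through a theorem about constraint satisfaction.

\begin{definition}
\textit{(List satisfiability)} A 2CSP consists of $K$ variables, an alphabet $\Sigma$, and a relation $R_{ij}\subseteq\Sigma^2$ for each $i,j\in[K]$. It is satisfiable if there are $z_1,\dots,z_K\in\Sigma$ with $(z_i,z_j)\in R_{ij}$ for all $i,j$. It is $r$-list satisfiable if there are sets $\Lambda_1,\dots,\Lambda_K\subseteq\Sigma$, each of size at most $r$, such that $\Lambda_i\times\Lambda_j$ meets $R_{ij}$ for all $i,j$.
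\end{definition}

\begin{theorem}\label{thm:baby}
\textit{(Guruswami, Ren and Sandeep~\cite[Theorem 2]{GRS24})} Assume $\FW$. For all constants $r,C\geq1$ and every computable function $F$, no algorithm with runtime $F(K)|\Sigma|^C$ distinguishes satisfiable 2CSPs from those that are not $r$-list satisfiable.
\end{theorem}

Here we have given unconstrained pairs the relation $\Sigma^2$ and intersected repeated constraints, which preserves both cases. We may also assume that every relation is nonempty and, by adding unconstrained variables, that $K$ exceeds any given constant.

We state our results for deterministic learners. The same reductions apply to bounded-error randomised learners under the randomised versions of the assumptions.

\section{Pure stabiliser states are invertible in quasi-polynomial time}
\label{sec:alg}

Fix a training set for $\rho\in\Cc$. Let $G_0$ be the group generated by the operators $P_i$ with label $1$ and the operators $-P_i$ with label $0$. Call a stabiliser group $G\supseteq G_0$ \textit{admissible} if it contains neither $P_i$ nor $-P_i$ whenever the label of $P_i$ is $1/2$. The maximally mixed state on the code of an admissible group is consistent. The stabiliser group of $\rho$ is admissible, and hence so is $G_0$. Rocchetto's hypothesis is the state obtained from $G_0$.

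Suppose that $G$ is admissible and has $n-k$ independent generators. A Clifford circuit identifies its code with $k$ logical qubits. An operator with label $1/2$ may anticommute with an element of $G$, in which case it has expectation zero in every code state. Otherwise it acts on the code, up to sign, as a non-identity logical Pauli operator, which we call \textit{forbidden}. There are at most $m$ forbidden operators. A code state is consistent exactly when all of them have expectation zero.

\begin{theorem}\label{thm:alg}
Given a training set of size $m$ for an $n$-qubit state in $\Cc$, one can find
\begin{enumerate}
\item[(a)] a consistent member of $\Cc$, in time $\poly(n,m)+m^{O(\log m)}$;
\item[(b)] a consistent, possibly mixed, stabiliser state of entropy at most $\frac12\log(m+1)$, in time $\poly(n,m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $G=G_0$. If $2^k<m$ or $k=0$, try all $2^{O(k^2)}$ pure stabiliser states of the logical qubits. One of them is $\rho$, so the search succeeds.

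Otherwise we use the partition of the non-identity Pauli operators into $2^k+1$ commuting classes~\cite{BBRV02}. Construct $\F_{2^k}$, which takes polynomial time~\cite{Sho90}, and let $\tr$ be its trace to $\F_2$. Write the $X$ and $Z$ parts of a Pauli operator as field elements, using a pair of trace-dual bases. Then $(x,y)$ and $(x',y')$ commute exactly when $\tr(xy'+x'y)=0$. So each of the $2^k+1$ lines through the origin of $\F_{2^k}^2$ gives, after a choice of signs, the stabiliser group of a pure state. Distinct lines share only the identity. Among any $m+1$ of them, one contains no forbidden operator, and we return its state.

(b) Start with $G=G_0$. While $4^k-1>m$, inspect $m+1$ non-identity logical Pauli operators, choose one that is not forbidden, and add it to $G$. All the new elements of $G$ act as this operator on the old code, so the new group is admissible. At the end $4^k\leq m+1$, and the maximally mixed code state has entropy $k$.
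\end{proof}

If the hypothesis must be pure but may lie outside $\Cc$, then coarse accuracy helps. This explains why the lower bounds below take $\eta$ to be inverse polynomial in $m$.

\begin{proposition}
For $0<\eta<1$, there is a learner for $\Cc$ with pure hypotheses and runtime $\poly(n,m)\,2^{O(\log^2(2/\eta))}$.
\end{proposition}

\begin{proof}
Take $G=G_0$. If $2^k<4/\eta^2$, search exhaustively as before. Otherwise return the logical state $2^{-k/2}\sum_{x\in\F_{2^k}}(-1)^{\tr(x^7)}|x\rangle$. Non-identity Pauli operators of $Z$ type have expectation zero in this state.

Consider an operator with $X$ part $u\neq0$. Substitute $x=ut$ and put $c=u^7$. Up to a phase, the expectation is $\Ex_t(-1)^{Q(t)}$, where $Q(t)$ is $\tr(c(t^6+t^5+t^3))$ plus an $\F_2$-affine function. This $Q$ is quadratic over $\F_2$, with bilinear form
\[
(t,w)\longmapsto \tr\Big(w^4\big[c(t^2+t)+c^2(t^4+t)^2+c^4(t^4+t^2)^4\big]\Big).
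\]
The bracket has degree $16$ in $t$, so the radical has at most $16$ elements. Hence $|\Ex_t(-1)^{Q(t)}|^2\leq16\cdot2^{-k}\leq4\eta^2$, and the hypothesis is $\eta$-consistent. Predictions reduce to quadratic Gauss sums over $\F_2$, which can be evaluated in polynomial time.
\end{proof}

\section{Quasi-polynomial time is necessary under ETH}
\label{sec:time}

Both lower bounds hide a linear subspace inside a subset of $\F_2^n$. We first explain how to turn such a subset into data. Let $n=a+b$ with $a\geq1$, and write $\F_2^n=\F_2^a\times\F_2^b$. For a probability distribution $\mu$ on this space, put $\hat\mu(\xi)=\sum_\omega\mu(\omega)(-1)^{\xi\cdot\omega}$.

\begin{definition}
\textit{(The data of a set)} Let $A\subseteq\F_2^a\times\F_2^b$ contain $0$. The list $T_A$ assigns the label $1/2$ to
\begin{itemize}
\item every operator $Z^\xi$ with $\xi\notin A$, and
\item every Pauli operator whose $X$ part is $(u,0)$ for some $u\neq0$.
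\end{itemize}
We repeat entries to make its length exactly $m=4^n$.
\end{definition}

\begin{lemma}\label{lem:data}
If $A$ contains the graph $\{(x,Mx)\}$ of a linear map $M:\F_2^a\to\F_2^b$, then $T_A$ is a training set for a state in $\Cc$.

For any $A$, let $\sigma$ be any state consistent with $T_A$, and let $\mu$ be its outcome distribution in the computational basis. Then $\hat\mu$ vanishes outside $A$, and
\begin{equation}\label{eq:data}
\|\sigma\|\leq\sum_{v\in\F_2^b}\max_{u\in\F_2^a}\mu(u,v),
\qquad S(\sigma)\geq H(\mu)-b.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim take the stabiliser state $2^{-b/2}\sum_v|M^{\mathsf T}v,v\rangle$. The expectation of $Z^{(x,y)}$ is zero unless $y=Mx$. An operator with $X$ part $(u,0)\neq0$ moves the support of the state to a disjoint set, so its expectation is zero too.

For the second claim, note that $\hat\mu(\xi)=\Tr(Z^\xi\sigma)$. Also, for $t=(u,0)\neq0$ and every $\xi$,
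\[
0=\Tr(X^tZ^\xi\sigma)=\sum_\omega(-1)^{\xi\cdot\omega}\langle\omega|\sigma|\omega+t\rangle .
\]
By Fourier inversion each of these matrix entries vanishes. Thus, with $Q_v=I\otimes|v\rangle\langle v|$, the block $Q_v\sigma Q_v$ is diagonal with entries $\mu(u,v)$. The first inequality follows from
\[
\|\sigma\|\leq\sum_v\|\sigma^{1/2}Q_v\sigma^{1/2}\|=\sum_v\|Q_v\sigma Q_v\|.
\]
For the second, purify $\sigma$ and measure the last $b$ qubits. Given the outcome $v$, the purifying system has the same entropy as the first $a$ qubits, namely $H(\mu(\cdot\,|\,v))$. By concavity, $S(\sigma)$ is at least the average of these entropies, which is at least $H(\mu)-b$.
\end{proof}

Since $m=4^n$, there is time to write a hypothesis down in full. This removes both its error and its dependence on a representation.

\begin{lemma}\label{lem:round}
Fix a learner and put $\eta=1/(2m^2)$. Using one call to $L_1$ on $T_A$, at most $m$ calls to $L_2$, and $\poly(m)$ further time, one can either reject or compute a density matrix $\sigma^*$ consistent with $T_A$. If $T_A$ is a training set for a state in $\Cc$, the procedure does not reject, and the hypothesis $\sigma$ satisfies
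\[
\|\sigma^*\|\geq(1-1/m)\|\sigma\|,\qquad S(\sigma^*)\leq S(\sigma)+2.
\]
\end{lemma}

\begin{proof}
Run $L_1$. Put $t_I=1$, and put $t_P=0$ for each $P$ listed in $T_A$. For every other $P\in\{I,X,Y,Z\}^{\otimes n}$, use $L_2$ to obtain an $O(\log m)$-bit estimate $t_P$ of $\Tr(P\sigma)$ with error at most $2\eta$. Set
\[
\sigma'=2^{-n}\sum_Pt_PP,\qquad \sigma^*=\Big(1-\frac1m\Big)\sigma'+\frac{2^{-n}}m I.
\]
Reject if a call exceeds its time bound or gives a malformed answer, or if $\sigma^*$ is not positive semidefinite. Otherwise $\sigma^*$ is a consistent state.

On a valid training set we have $|t_P-\Tr(P\sigma)|\leq m^{-2}$ for all $P$, so $\|\sigma'-\sigma\|\leq2^{-n}/m$. Therefore $\sigma^*-(1-1/m)\sigma$ is positive semidefinite with trace $1/m$. In other words, $\sigma^*$ mixes $\sigma$ with a state of weight $1/m$. This gives the bound on the norm, and $S(\sigma^*)\leq S(\sigma)+n/m+1$.
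\end{proof}

\begin{theorem}\label{thm:time}
Assume ETH. There is a constant $c>0$ such that no learner for $\Cc$ with runtime $\poly(n,1/\eta)\,m^{c\log m}$ always returns a hypothesis with $\|\sigma\|\geq9/10$. In particular, $\Cc$ cannot be inverted in this time.
\end{theorem}

\begin{proof}
Given a graph on $N\geq2$ vertices, divide its vertices into $K=\lceil\sqrt N\rceil$ groups of size at most $K$. Let $\Sigma_i$ be the set of proper $3$-colourings of group $i$. For $i\neq j$, call $z\in\Sigma_i$ and $z'\in\Sigma_j$ \textit{compatible} if their union is proper. Identify $\Sigma_1,\dots,\Sigma_K$ with disjoint subsets of $\F_{2^\ell}$, where $\ell=\lceil\log(K3^K)\rceil$.

Put $\varphi(z)=(z,z^3)\in\F_2^{2\ell}$. If $z\neq z'$, then $\varphi(z)+\varphi(z')$ determines $z+z'$ and $zz'$, because $z^3+z'^3=(z+z')((z+z')^2+zz')$. It therefore determines $\{z,z'\}$. This is the usual Sidon property of $\varphi$.

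Take $a=K$ and $b=2\ell$, so that $n=O(\sqrt N)$. With $e_i$ the standard basis vectors of $\F_2^a$, let $A$ consist of the pairs $(x,y)$ that obey the following rules.
\begin{itemize}
\item If $x=0$, then $y=0$.
\item If $x=e_i$, then $y\in\varphi(\Sigma_i)$.
\item If $x=e_i+e_j$ with $i\neq j$, then $y=\varphi(z)+\varphi(z')$ for some compatible $z\in\Sigma_i$, $z'\in\Sigma_j$.
\end{itemize}
A proper colouring $(z_1,\dots,z_K)$ gives a linear map, defined by $Me_i=\varphi(z_i)$, whose graph lies in $A$.

Conversely, suppose that some state consistent with $T_A$ has norm at least $7/8$. Let $(u,v)$ be drawn from its distribution $\mu$. We construct a proper colouring, using one rule in each step.
\begin{enumerate}
\item By the first rule, $v$ is uniform. Put $g_i(v)=\Ex[(-1)^{u_i}\,|\,v]$. Then $1\geq|g_i(v)|\geq2\max_u\mu(u|v)-1$. Eq.~\eqref{eq:data} gives $\Ex|g_i|\geq3/4$, so $w_i:=\Ex g_i^2\geq9/16$.

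\item The Fourier coefficients of $g_i$ are $\hat\mu(e_i,y)$. By the second rule they are supported on $\varphi(\Sigma_i)$. Four elements of this set sum to zero only if they are equal in pairs, so
\[
w_i\geq\Ex g_i^4=3w_i^2-2\sum_y\hat\mu(e_i,y)^4\geq3w_i^2-2w_i\max_y\hat\mu(e_i,y)^2.
\]
Hence some $z_i\in\Sigma_i$ has $\hat\mu(e_i,\varphi(z_i))^2\geq(3w_i-1)/2>1/4$.

\item Choose the sign of $Y_i=\pm(-1)^{u_i+\varphi(z_i)\cdot v}$ so that $\Ex Y_i>1/2$. Since $Y_iY_j\geq Y_i+Y_j-1$, we get $\hat\mu(e_i+e_j,\varphi(z_i)+\varphi(z_j))\neq0$ for $i\neq j$. The third rule, the Sidon property and the disjointness of the $\Sigma_i$ show that $z_i$ and $z_j$ are compatible.
\end{enumerate}

Now suppose that the learner exists. Apply Lemma~\ref{lem:round} and accept if it produces $\sigma^*$ with $\|\sigma^*\|\geq7/8$. Colourable graphs are accepted, since $m\geq64$ gives $(1-1/m)\cdot9/10\geq7/8$. We have just shown that no other graphs are accepted. The total time is $\poly(m)\,m^{c\log m}=2^{4cn^2+O(n)}$, which contradicts ETH for a small enough constant $c$.
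\end{proof}

The same bounds hold for random examples. A \textit{proper PAC learner} receives labelled Pauli measurements drawn from an unknown distribution $\Dd$. For every $\rho\in\Cc$ and $0<\epsilon<1/2$, it must return, with probability at least $2/3$, a state $\sigma\in\Cc$ such that $\Pr_{P\sim\Dd}[\Tr(E_P\sigma)\neq\Tr(E_P\rho)]\leq\epsilon$.

\begin{corollary}
There is a proper PAC learner for $\Cc$ with runtime $\poly(n)(1/\epsilon)^{O(\log(1/\epsilon))}$. Under randomised ETH there is a constant $c>0$ such that none has runtime $\poly(n)(1/\epsilon)^{c\log(1/\epsilon)}$.
\end{corollary}

\begin{proof}
Draw $m=O(n^2/\epsilon)$ examples. There are $2^{O(n^2)}$ pure stabiliser states. By the Chernoff and union bounds, it suffices to find one that mislabels at most $\epsilon m/2$ examples. Proceed as in Theorem~\ref{thm:alg}(a). If $2^k<2/\epsilon$, search exhaustively. Otherwise try $\lceil2/\epsilon\rceil$ of the lines. Each example is mislabelled by at most one of the resulting states, so one of them is good enough.

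For the lower bound, take $T_A$ from the proof of Theorem~\ref{thm:time}. Let $\Dd$ be uniform on its entries and let $\epsilon=1/(2m)$. Accept if the learner returns, within its time bound, a consistent member of $\Cc$. This happens with probability at least $2/3$ if the graph is $3$-colourable, and never otherwise.
\end{proof}

\section{The entropy bound is optimal if \texorpdfstring{$\FW$}{FPT differs from W[1]}}
\label{sec:entropy}

Theorem~\ref{thm:time} leaves open whether a few bits of entropy are enough to make learning efficient. We now show that essentially all the entropy in Theorem~\ref{thm:alg}(b) is needed.

\begin{theorem}\label{thm:entropy}
Assume $\FW$ and fix $0<\delta<1/2$. No efficient learner for $\Cc$ always returns a hypothesis with $S(\sigma)\leq(\frac12-\delta)\log m$. This holds even if the entropy guarantee is required only when $m=4^n$ and $n$ is sufficiently large.
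\end{theorem}

The previous reduction tests only a few values of $x$, and a large subspace can avoid all of them. We need tests that occupy subspaces of small codimension. We also need to store $K$ values from $\Sigma$ in a matrix whose side is $O(\log|\Sigma|)$ for large $\Sigma$, with a constant independent of $K$. The next lemma does both. It adds together one matrix for each variable, in such a way that each summand can be read on a large subspace.

\begin{lemma}\label{lem:gadget}
Let $p\geq2$, $K\geq6$ and $s$ be integers with $2^s\geq p^{K+1}$. Let $a=p^{K+1}s$, and suppose that $\log|\Sigma|\leq a/p^7$. In time $2^{O(a)}$ one can construct, for $i\in[K]$ and $z\in\Sigma$, subspaces $X_i\subseteq\F_2^a$ of codimension at most $2a/p$, linear maps $\Pi_i$ on $\F_2^{a/p}$, and linear maps $M_{i,z}:\F_2^a\to\F_2^{a/p}$, with the following properties.
\begin{enumerate}
\item[(a)] For all $z_1,\dots,z_K\in\Sigma$ and $x\in X_i$, we have $\Pi_i\sum_jM_{j,z_j}x=M_{i,z_i}x$.
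\item[(b)] For every nonzero $x\in X_i$ and every $y$, fewer than $p^2$ values $z\in\Sigma$ satisfy $M_{i,z}x=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the grid $\{0,\dots,p-1\}^K$. View $x\in\F_2^a$ as placing $p$ symbols of $\F_{2^s}$ at each grid point, and $y\in\F_2^{a/p}$ as placing one symbol at each grid point. Fix a Reed--Solomon code over $\F_{2^s}$ of length $p^{K+1}$ and redundancy $p^K$. Let $X_i$ consist of its codewords that vanish at all grid points $w$ with $w_i=0$. Each of these two conditions has binary codimension $a/p$. Every nonzero $x\in X_i$ has more than $p^K$ nonzero symbols.

Fix $i$. Encode the values $z\in\Sigma$ as distinct words $(z(w))_{w:w_i=0}$ of a second Reed--Solomon code, of length $p^{K-1}$ and dimension $p^{K-6}$. This code has $2^{a/p^7}$ words, and any two agree in fewer than $p^{K-6}$ positions. For $w_i=0$, let $x_{w,1},\dots,x_{w,p(p-1)}$ be the symbols of $x$ at the other $p-1$ points of the line through $w$ in direction $i$. Define
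\[
(M_{i,z}x)_w=\begin{cases}\displaystyle\sum_{k=1}^{p(p-1)}x_{w,k}\,z(w)^k&\text{if }w_i=0,\\[2mm]0&\text{otherwise.}\end{cases}
\]
Let $\Pi_i$ keep the symbols at points with $w_i=0$ and set the others to zero.

For (a), let $x\in X_i$, $w_i=0$ and $j\neq i$. The symbol $(M_{j,z_j}x)_w$ is a linear function of the restriction of $x$ to the line through $w$ in direction $j$. All points of this line have $i$th coordinate zero, so $x$ vanishes there.

For (b), suppose that $x\in X_i$ and that $p^2$ distinct values satisfy $M_{i,z}x=y$. There are at most $p^4p^{K-6}=p^{K-2}$ positions $w$ at which two of their words agree. At any other position, the polynomial $\sum_kx_{w,k}\zeta^k-y_w$ has $p^2$ distinct roots and degree less than $p^2$. So $x$ vanishes on the line through that position in direction $i$. Each line carries $p^2$ symbols. Hence $x$ has at most $p^K$ nonzero symbols, and $x=0$.
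\end{proof}

The grid is a simple relative of the Ruzsa--Szemer\'edi graphs with linear-size induced matchings~\cite{FLN02,GKK12}. Induced matchings were used to let many messages share a channel without interference in~\cite{BLM93}.

We now give the reduction. Fix an integer $h\geq2$, and put $p=2h$ and $q=p^4$. Given a 2CSP with $K\geq6$ variables and nonempty relations, put
\[
B=(h+1)(1+K+K|\Sigma|).
\]
Let $a_0$ be the least multiple of $q^{2K+2}$ that is at least $p^{28}\log B$, and let $a=ha_0$. Lemma~\ref{lem:gadget} applies with parameters $(p,a_0)$, giving $X_i,\Pi_i,M_{i,z}$. It also applies with parameters $(q,a)$, giving $X'_j,\Pi'_j,M'_{j,z}$.

We use the first encoding on each of $h$ blocks of $x$, and the second on the whole of $x$. Write $x=(x^1,\dots,x^h)$ and $y=(y^1,\dots,y^h,y')$, where $x^\alpha\in\F_2^{a_0}$, $y^\alpha\in\F_2^{a_0/p}$ and $y'\in\F_2^{a/q}$. Thus
\[
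b=a_0/2+a/q\leq a_0,\qquad ha_0\leq n\leq(h+1)a_0.
\]
For $\alpha\in[h]$, $i,j\in[K]$ and $z\in\Sigma$, define the following subspaces of pairs $(x,y)$:
\begin{align*}
D_{\alpha,i}&=\{x^\alpha\in X_i\},&
V_{\alpha,i}(z)&=\{x^\alpha\in X_i,\ \Pi_iy^\alpha=M_{i,z}x^\alpha\},\\
D'_j&=\{x\in X'_j\},&
V'_j(z)&=\{x\in X'_j,\ \Pi'_jy'=M'_{j,z}x\}.
\end{align*}
Let $A$ be the set of $\xi\in\F_2^n$ such that, for all $\alpha,i,j$,
\begin{equation}\label{eq:test}
\xi\in D_{\alpha,i}\cap D'_j\quad\Longrightarrow\quad
\xi\in\bigcup_{(z,z')\in R_{ij}}V_{\alpha,i}(z)\cap V'_j(z').
\end{equation}

\begin{proposition}\label{prop:sound}
Suppose that $\mu$ is a probability distribution on $\F_2^n$ such that $\hat\mu$ vanishes outside $A$ and $H(\mu)\leq n-4a_0$. Then the 2CSP is $2q^2$-list satisfiable.
\end{proposition}

We prove this proposition in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
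Suppose that such a learner exists. Take $h=\lceil5/\delta\rceil$ and an instance of Theorem~\ref{thm:baby} with $r=2q^2$. Adding unconstrained variables makes $n$ as large as the learner requires. Construct $A$ and apply Lemma~\ref{lem:round}.

If $z_1,\dots,z_K$ is a satisfying assignment, consider the linear map $x\mapsto y$ given by
\[
y^\alpha=\sum_iM_{i,z_i}x^\alpha,\qquad y'=\sum_jM'_{j,z_j}x.
\]
By Lemma~\ref{lem:gadget}(a), every point of its graph satisfies Eq.~\eqref{eq:test}, using the pair $(z_i,z_j)$. So $T_A$ is a training set for a state in $\Cc$, and we obtain $\sigma^*$ with $S(\sigma^*)\leq(1-2\delta)n+2$.

If the 2CSP is not $r$-list satisfiable, Proposition~\ref{prop:sound} and Lemma~\ref{lem:data} show that every consistent state has entropy greater than
\[
n-4a_0-b\geq n-5a_0\geq(1-\delta)n.
\]
In this case the procedure either rejects or returns such a state. Since $\delta n\geq5$, computing $S(\sigma^*)$ to within $1$ distinguishes the two cases.

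The whole computation takes time $2^{O(n)}$, and $n\leq(h+1)(p^{28}\log B+q^{2K+2})$. This time is at most $F(K)|\Sigma|^C$, where $F$ is computable and $C$ depends only on $\delta$ and the learner. This contradicts Theorem~\ref{thm:baby}.
\end{proof}

Invertibility can be restored by enlarging $\Cc$ to include the mixed stabiliser states. Our last statement says that any such enlargement must contain states of nearly maximal entropy.

\begin{corollary}
Assume $\FW$. Under Pauli measurements, $\Cc$ is efficiently simulable and efficiently learnable, but not efficiently invertible. Moreover, for every $\delta>0$, any efficiently simulable and efficiently invertible class containing $\Cc$ has $n$-qubit members of entropy greater than $(1-\delta)n$ for infinitely many $n$.
\end{corollary}

\begin{proof}
Simulability is the Gottesman--Knill theorem, and learnability is~\cite{Roc18}. For any class containing $\Cc$, an efficient inversion algorithm and an efficient simulator form an efficient learner for $\Cc$ whose hypotheses lie in that class. We may assume $\delta<1$. Apply Theorem~\ref{thm:entropy} with $\delta/2$ in place of $\delta$.
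\end{proof}

\appendix
\section*{Appendix}

We prove Proposition~\ref{prop:sound}. If $\mu$ were uniform on a subspace, then $\hat\mu$ would be the indicator function of a subspace $U\subseteq A$, and we could argue with the dimensions $\dim(U\cap V)$. The following quantity plays the role of these dimensions for a general distribution.

\begin{definition}
\textit{(Deficiency)} For a subspace $V\subseteq\F_2^n$ and a point $\omega\in\F_2^n$, let
\[
f_V(\omega)=\sum_{\xi\in V}\hat\mu(\xi)(-1)^{\xi\cdot\omega}=|V|\,\mu(\omega+V^\perp).
\]
If $\mu(\omega)>0$, the deficiency of $V$ at $\omega$ is $d_\omega(V)=\log f_V(\omega)$.
\end{definition}

The second expression for $f_V$ shows that $f_V\geq0$, that $d_\omega(V)\leq\dim V$, and that
\begin{equation}\label{eq:lip}
d_\omega(V)\geq d_\omega(W)-(\dim W-\dim V)\qquad\text{for }V\subseteq W.
\end{equation}
It also gives $\Ex_{\omega\sim\mu}\,d_\omega(\F_2^n)=n-H(\mu)$. We need the following pointwise form of the submodularity of entropy.

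\begin{lemma}\label{lem:super}
For subspaces $V,W\subseteq D$ and $\tau>0$,
\[
\Pr_{\omega\sim\mu}\big[d_\omega(V)+d_\omega(W)>d_\omega(D)+d_\omega(V\cap W)+\tau\big]\leq2^{-\tau}.
\]
\end{lemma}

\begin{proof}
The ratio $f_Vf_W/(f_Df_{V\cap W})$ is constant on each coset of $D^\perp$ on which it is defined. Its expectation under $\mu$ is therefore
\[
2^{-n}\sum_{\omega:\,f_D(\omega)>0}\frac{f_V(\omega)f_W(\omega)}{f_{V\cap W}(\omega)}
\leq
2^{-n}\sum_{\omega:\,f_{V\cap W}(\omega)>0}\frac{f_V(\omega)f_W(\omega)}{f_{V\cap W}(\omega)}.
\]
If $\xi\in V$, $\xi'\in W$ and $\xi+\xi'\in V\cap W$, then both $\xi$ and $\xi'$ lie in $V\cap W$. Hence the average of $f_Vf_W$ over a coset of $(V\cap W)^\perp$ is the value of $f_{V\cap W}^2$ on that coset. The right side is thus $2^{-n}\sum_\omega f_{V\cap W}(\omega)=1$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
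Put $g=a_0/p$ and $\tau=10p^{10}\log B$. Our choice of parameters gives
\begin{equation}\label{eq:params}
g\geq10q^2\tau,\qquad
\operatorname{codim}D_{\alpha,i}\leq2g,\qquad
\operatorname{codim}D'_j\leq2a/q=g/p^2.
\end{equation}
Let $N_\alpha=\{(x,y):x^\alpha=0\}$. Call the subspaces $\F_2^n$, $N_\alpha$, $D_{\alpha,i}$, $D'_j$, $V_{\alpha,i}(z)$ and $V'_j(z)$ \textit{basic}. There are at most $B$ of them. Let $\Ll$ be the family of intersections of at most $3p^{10}$ basic subspaces, so that $|\Ll|\leq B^{3p^{10}}$. Every subspace used below belongs to $\Ll$.

\begin{enumerate}
\item \textit{Choosing a point.}
The deficiency of $\F_2^n$ is at most $n$ and has mean at least $4a_0$. So it is at least $3a_0$ with probability at least $a_0/n\geq1/(h+1)$. The probability that the event of Lemma~\ref{lem:super} occurs for some triple in $\Ll$ is at most $B^{9p^{10}}2^{-\tau}<1/(h+1)$. We can therefore fix a point $\omega$, which we drop from the notation, such that $d(\F_2^n)\geq3a_0$ and
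\begin{equation}\label{eq:super}
d(V\cap W)\geq d(V)+d(W)-d(D)-\tau\qquad\text{for }V,W\subseteq D\text{ in }\Ll.
\end{equation}
Taking $V=W$ gives
\begin{equation}\label{eq:mono}
d(V)\leq d(D)+\tau\qquad\text{for }V\subseteq D\text{ in }\Ll.
\end{equation}
If $W_1,\dots,W_t\subseteq D$, and these subspaces and their successive intersections lie in $\Ll$, then iterating Eq.~\eqref{eq:super} gives
\begin{equation}\label{eq:inter}
d(D)-d(W_1\cap\dots\cap W_t)\leq\sum_{k=1}^t\big(d(D)-d(W_k)+\tau\big).
\end{equation}

\item \textit{Choosing a block.}
The intersection of all the $N_\alpha$ is $\{x=0\}$, which has dimension $b\leq a_0$. By Eq.~\eqref{eq:inter}, some $\alpha$ satisfies
\[
d(\F_2^n)-d(N_\alpha)\geq2a_0/h-\tau=4g-\tau.
\]
Fix this $\alpha$, and write $N$, $D_i$ and $V_i(z)$ for $N_\alpha$, $D_{\alpha,i}$ and $V_{\alpha,i}(z)$. The codimension of $N$ is $a_0$. Eqs.~\eqref{eq:lip} and~\eqref{eq:params} give, for all $i$ and $j$,
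\begin{equation}\label{eq:large}
d(D_i)\geq d(N)+2g-\tau,\qquad d(D'_j\cap N)\geq2a_0-g.
\end{equation}

\item \textit{Defining short lists.}
Let
\begin{align*}
\Lambda_i&=\{z\in\Sigma:\ d(V_i(z))\geq d(D_i)-g/p^2-4\tau\},\\
\Lambda'_j&=\{z\in\Sigma:\ d(V'_j(z)\cap N)\geq d(D'_j\cap N)-5\tau\}.
\end{align*}
Suppose that $\Lambda_i$ contains $p^2$ distinct values, and let $W$ be the intersection of their subspaces $V_i(z)$. Lemma~\ref{lem:gadget}(b) gives $W\subseteq N$, so $d(W)\leq d(N)+\tau$. But Eqs.~\eqref{eq:inter} and~\eqref{eq:large} give
\[
d(W)\geq d(D_i)-g-5p^2\tau\geq d(N)+g-(5p^2+1)\tau>d(N)+\tau.
\]
Hence $|\Lambda_i|<p^2$.

Similarly, suppose that $\Lambda'_j$ contains $q^2$ distinct values, and let $W$ be the intersection of their subspaces $V'_j(z)\cap N$. Lemma~\ref{lem:gadget}(b) gives $W\subseteq\{x=0\}$, so $d(W)\leq a_0$. But
\[
d(W)\geq d(D'_j\cap N)-6q^2\tau\geq2a_0-2g>a_0,
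\]
since $p\geq4$. Hence $|\Lambda'_j|<q^2$.

\item \textit{Finding an allowed pair of large deficiency.}
Fix $i,j$ and let $D=D_i\cap D'_j$. Since $N\subseteq D_i$, we have $D\cap N=D'_j\cap N$. Eqs.~\eqref{eq:lip}, \eqref{eq:large} and~\eqref{eq:mono} give
\begin{equation}\label{eq:D}
d(D)\geq d(D_i)-g/p^2\geq d(N)+g\geq d(D\cap N)+1.
\end{equation}
For $e=(z,z')\in R_{ij}$, put $W_e=V_i(z)\cap V'_j(z')\subseteq D$. For nonempty $J\subseteq R_{ij}$, put $W_J=\bigcap_{e\in J}W_e$.

By Eq.~\eqref{eq:test}, every $\xi\in D$ with $\hat\mu(\xi)\neq0$ lies in some $W_e$. If $\xi\notin N$, then $x^\alpha\neq0$ and $x\neq0$. By Lemma~\ref{lem:gadget}(b), such a point lies in at most $p^2q^2=p^{10}$ of the $W_e$. Inclusion--exclusion on $D\setminus N$ therefore stops at this order:
\[
f_D-f_{D\cap N}=\sum_{\substack{J\subseteq R_{ij}\\1\leq|J|\leq p^{10}}}(-1)^{|J|+1}\big(f_{W_J}-f_{W_J\cap N}\big).
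\]
The left side is at least $f_D/2$, by Eq.~\eqref{eq:D}. The sum has at most $|\Sigma|^{2p^{10}}\leq2^\tau$ terms, and every $f_V$ is nonnegative. So for some $J$, one of $W_J$ and $W_J\cap N$ has deficiency at least $d(D)-\tau-1$. Both are intersections of at most $2p^{10}+1$ basic subspaces. Choose any $e=(z,z')\in J$. Eq.~\eqref{eq:mono} gives
\[
d(W_e)\geq d(D)-3\tau.
\]

\item \textit{Showing that the pair lies in the lists.}
Since $W_e\subseteq V_i(z)$, Eqs.~\eqref{eq:mono} and~\eqref{eq:D} give
\[
d(V_i(z))\geq d(D)-4\tau\geq d(D_i)-g/p^2-4\tau.
\]
So $z\in\Lambda_i$. Next, apply Eq.~\eqref{eq:super} to the subspaces $W_e$ and $D'_j\cap N$ of $D$. Their intersection is $W_e\cap N$, so
\[
d(W_e\cap N)\geq d(D'_j\cap N)-4\tau.
\]
As $W_e\cap N\subseteq V'_j(z')\cap N$, Eq.~\eqref{eq:mono} shows that $z'\in\Lambda'_j$.
\end{enumerate}

Thus $\Lambda_i\times\Lambda'_j$ meets $R_{ij}$ for all $i,j$. The lists $\Lambda_i\cup\Lambda'_i$ have size less than $p^2+q^2\leq2q^2$, and they satisfy every constraint.
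\end{proof}

\end{document}
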